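# The Exact Price of Model-Free Policy Evaluation on Random Layered Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal difference algorithms avoid the quadratic memory required by a model of the chain or by an optimal gain matrix. We compute exactly what this costs on random layered chains with $H$ stages and $m$ states per layer. The transition rows are normalized i.i.d. light-tailed weights of mean 1 and variance $\sigma^2$, and the terminal rewards are known. The criterion is the relative mean square error, averaged over the chain, on the centred values of the initial states. For fixed $H$ and $t$, and $m\to\infty$, the smallest error reachable from $tm^2$ episodes with $o(m^2)$ bits of memory is $\Pr(X_1+\dots+X_H>\sigma^2t)$, where the $X_i$ are independent with tail $1/(1+x)$. We introduce PTD, an algorithm that comes arbitrarily close to this error at a cost per transition independent of $m$. With unlimited memory and exponential weights, the sum is replaced by a maximum. If $H$ then grows, model-free learning needs of order $\ln H$ times more episodes than certainty equivalence. On random graphs of density 1/2 it needs about $2H$ times more episodes than the best learner.

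## 1 INTRODUCTION

A value function can be learned in two ways. TD(λ) [17] keeps a few numbers per state. Certainty equivalence, which is the tabular form of LSTD [1], estimates the transition matrix and solves the Bellman equation, with a memory that is quadratic in the number $n_S$ of states. Following [15], we call a learner *model-free* when its memory is $o(n_S^2)$.

Garcia and Serre [5] connected the two approaches by reading the eligibility trace as a gain matrix. They observed that the optimal gain requires the model. They therefore tuned a diagonal plus rank one substitute, ATD, whose updates take constant time, and tested it on randomly generated chains. Their work raises a more general question: how much is lost by the best possible cheap substitute?

Later results suggest that little is lost. Averaging the iterates gives the same asymptotic covariance as the optimal gain [12, 4], and finite-sample versions of this fact are known [9, 11]. For worst-case sample complexity, model-free methods have been catching up with model-based ones [8, 20, 21]. Gaps have been proved for particular algorithms in linear control [18], and under restricted access to the states [16]. Lower bounds for all learners with small memory exist for parity learning and regression [13, 14], and they give orders of magnitude. We know of no published result that gives the best error of a memory-limited policy evaluation algorithm exactly.

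In this paper we obtain this error for large random layered chains, when accuracy is measured relative to the differences between the values of the initial states (section 2). The proof rests on an asymptotic approximation of the data by tensors (section 3). We first present PTD, a pipelined temporal difference algorithm that uses no trace and does a constant amount of work per transition (section 4). We then prove that no model-free learner does better, whatever its λ, its stepsizes or its computing power (section 5). Comparison with model-based learning shows a gap that is unbounded in the horizon (section 6).

## 2 LEARNING ON RANDOM LAYERED CHAINS

We fix an integer $H\ge1$ and the law of a weight $a\ge0$ such that
$$E[a]=1,\qquad \mathrm{Var}(a)=\sigma^2>0,\qquad E[e^{ca}]<\infty\ \text{ for some } c>0 .$$
The chain has layers $S_0,\dots,S_H$, each a copy of $\{1,\dots,m\}$ with $m$ even, so that $n_S=(H+1)m$. Stage $i$ leads from $S_{i-1}$ to $S_i$ according to
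$$P_i(x,y)=\frac{a_i(x,y)}{\sum_{y'}a_i(x,y')},$$
where the $a_i(x,y)$ are independent copies of $a$. A row whose weights are all zero is taken to be uniform.

From $y\in S_H$ the process receives a reward $r(y)\in\{-1,1\}$ and moves to a uniform state of $S_0$, which starts a new *episode*. The first episode also starts uniformly. The vector $r$ is fixed and sums to zero, and there is no other reward.

Let $C$ be the projection that subtracts from a vector of $\mathbb R^m$ its mean, and let
$$W=CP_1\cdots P_H\,r .$$
For every discount factor $0<\gamma<1$, the value function on $S_0$ is $\gamma^HW$ plus a constant. Thus $W$ is the relative value function, which is what a choice between initial states depends on. We write $\langle u,v\rangle=\frac1m\sum_xu(x)v(x)$ and $\|u\|^2=\langle u,u\rangle$.

A *learner with $M$ bits* reads $n=\lfloor tm^2\rfloor$ episodes in order, and retains only a string of $M$ bits after each of them. The new string is an arbitrary function of the old one, of the current episode and its number, and of an independent random seed. The output $\hat W$ is a function of the last string and of the seed. The learner may know $m$, $H$, $t$, $r$ and the law of $a$. Its *error* is
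$$E\|\hat W-W\|^2\,\big/\,E\|W\|^2,$$
where the expectations include the draw of the chain. Answering 0 gives error 1.

Model-free means $M=o(m^2)$. With numbers of $O(\log m)$ bits, this class contains TD(λ), ATD, and their averaged and variance-reduced versions. It also allows gain corrections of rank $o(m/\log m)$ and replay buffers of $o(m^2/\log m)$ transitions.

Let $X_1,\dots,X_H$ be independent with $\Pr(X_i>x)=1/(1+x)$ for $x\ge0$. Let $F(t)=\mathrm{Var}(E[a\mid z])/\sigma^2$, where $z$ given $a$ is Poisson with mean $ta$. We define three curves:
$$R_{free}(t)=\Pr(X_1+\dots+X_H>\sigma^2t),$$
$$R_{opt}(t)=1-F(t)^H,\qquad R_{ce}(t)=\Big(1+\frac1{\sigma^2t}\Big)^H-1 .$$

**Theorem 1** *(optimal learning curves)*
*Fix $H$, $t>0$ and the law of $a$, and let $m\to\infty$.*

*(i) The error of any sequence of learners with $o(m^2)$ bits has lower limit at least $R_{free}(t)$.*

*(ii) For every $\varepsilon>0$ there is a learner with $O(m\log m)$ bits and $O(1)$ amortized arithmetic operations per transition whose limiting error is at most $R_{free}(t)+\varepsilon$. The constants depend on $H$, $t$, $\sigma$ and $\varepsilon$.*

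*(iii) Without a memory limit, the smallest error tends to $R_{opt}(t)$. The certainty equivalence estimate, built from the first $\lfloor tm-2m^{0.6}\rfloor$ transitions out of each state, has an error that tends to $R_{ce}(t)$.*

The estimate in (iii) uses all but a vanishing fraction of the data and does not depend on the law of $a$. It is set to 0 in the unlikely case that some state has too few visits.

When $a$ is exponential, the rows are uniform on the simplex, $\sigma=1$ and $F(t)=t/(1+t)$. The two optimal curves are then
$$R_{free}(t)=\Pr\Big(\sum_iX_i>t\Big),\qquad R_{opt}(t)=\Pr\Big(\max_iX_i>t\Big).$$
One may think of $X_i$ as the time needed to learn stage $i$. A model-based learner studies all stages in parallel. A model-free learner can measure $P_i$ only along directions that stage $i+1$ has already delivered, so its waiting times add up.

## 3 AN ASYMPTOTIC APPROXIMATION

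In this section we replace the trajectory by independent Poisson processes, and estimates by elements of a Hilbert space that does not depend on $m$. We fix $t'\in(t,t+1]$ and take $m$ large.

### 3.1 Dating the transitions

Given the weights, attach to each triple $(i,x,y)$ an independent Poisson process of rate $a_i(x,y)$. Each of its points has a *date* and carries the *label* $y$. The *stack* of $x\in S_{i-1}$ lists the points of the processes $(i,x,\cdot)$ by increasing date. Its labels are i.i.d. with law $P_i(x,\cdot)$. For a zero row we use an auxiliary stack of uniform labels.

We generate the episodes by using, at the $l$-th visit to $x$, the $l$-th label of its stack. This gives them the correct law. The initial states of the episodes are counted as part of the seed.

Let $N_k(x)$ be the number of visits to $x$ in the first $k$ episodes, and $D_\tau(x)$ the number of points of its stack with date at most $\tau$. Let $\mathcal E$ be the event that, for all $x\notin S_H$, $k\le n$ and $\tau\le t'$,
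$$|N_k(x)-k/m|\le m^{0.6},\qquad |D_\tau(x)-\tau m|\le m^{0.6}. \tag{1}$$
On $\mathcal E$, every point used in episode $k$ has a date within $\delta=2m^{-0.4}$ of $k/m^2$.

For $0\le b<c\le t$, let $I(b,c)$ be the set of integers in $(bm+2m^{0.6},\,cm-2m^{0.6}]$, with the left end replaced by 0 when $b=0$. Let $Z_i^{b,c}(x,y)$ be the number of labels $y$ in the stack of $x$ whose rank lies in $I(b,c)$. This matrix depends on stage $i$ only.

**Proposition 1** *(dates)*
*(i) $\Pr(\mathcal E^c)\le\exp(-c_0m^{0.1})$ for some $c_0>0$.*
*(ii) $mP_i(x,y)-a_i(x,y)\to0$ in $L^2$.*
*(iii) $Z_i^{b,c}(x,y)-z\to0$ in $L^2$, where $z$ is the number of points of $(i,x,y)$ in $(b,c]$.*

Proof: (i) By Bernstein's inequality, all row and column sums of the weights are within $m^{0.55}$ of $m$, except with a probability of the stated form. Condition on such weights. The column sums of each $P_i$ are $1+O(m^{-0.45})$, so an episode visits a given state with probability $(1+O(m^{-0.45}))/m$. Hence $N_k(x)$ is binomial with mean $k/m+O(m^{0.55})$, and $D_\tau(x)$ is Poisson with mean $\tau m+O(m^{0.55})$.

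Both variances are $O(m)$, so a deviation of $m^{0.6}/2$ from the mean has probability $\exp(-\Omega(m^{0.2}))$. We take a union bound over $x$, $k$ and the multiples of $1/m$, and use the monotonicity of $D_\tau$.

(ii) Let $\bar a$ be the mean weight of the row. Then $mP_i(x,y)=a_i(x,y)/\bar a$ when $\bar a>0$, and $\bar a\to1$ in probability. Moreover $mP_i(x,y)\le 2a_i(x,y)$ if $\bar a\ge1/2$. The opposite case has exponentially small probability, and $mP_i(x,y)\le m$ always. The difference thus tends to 0 in probability with bounded fourth moments.

(iii) On $\mathcal E$, the points of rank in $I(b,c)$ have dates in $(b,c]$, and at most $7m^{0.6}$ other points of the stack do. By symmetry in $y$, $\Pr(Z_i^{b,c}(x,y)\ne z)\le7m^{-0.4}+\Pr(\mathcal E^c)$. Given the weights, the two counts are binomial and Poisson, with means at most $t\,mP_i(x,y)$ and $t\,a_i(x,y)$. Their fourth moments are therefore bounded. □

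Since $|W(x)|\le2$, clipping an output to $[-2,2]$ cannot increase its error. We may thus consider only estimates bounded by a power of $m$. By (i), modifying such an estimate outside $\mathcal E$ has no effect on its limiting error.

### 3.2 Products of random matrices

Let $\omega_i(x,y)$ be the pair formed by the weight $a_i(x,y)$ and the set of dates of $(i,x,y)$ in $(0,t']$. These pairs are independent copies of a pair $\omega=(a,\Lambda)$. We write $z(b,c)$ for the number of points of $\Lambda$ in $(b,c]$.

Let $\mathcal H$ be the Hilbert space of square integrable functions of $\omega$ with mean zero. Its inner product is $(\cdot,\cdot)$ and its norm is $\|\cdot\|_2$, and we keep this notation for its tensor powers. For $f\in\mathcal H$, let $G_i(f)$ be the matrix with entries $f(\omega_i(x,y))/\sqrt m$, and set
$$\Psi(f_1\otimes\dots\otimes f_H)=G_1(f_1)\cdots G_H(f_H)\,r .$$
We have $E[G_i(f)^TG_i(g)]=(f,g)I$, and the stages are independent. Hence $\Psi$ extends to a linear isometry:
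$$E\|\Psi(T)\|^2=\|T\|_2^2\qquad\text{for all } T\in\mathcal H^{\otimes H}. \tag{2}$$
Expanding a fourth power also gives, for a fixed vector $u$,
$$E\big[(G_i(f)u)(x)^4\big]\le3E[f^4]\,\|u\|^4\le3E[f^4]\,\frac1m\sum_yu(y)^4. \tag{3}$$

**Proposition 2** *(replacement)*
*For each $i$, let $\Phi_i$ be a matrix built from the weights and stacks of stage $i$, such that the law of the array $(\Phi_i,\omega_i)$ is invariant under permutations of the rows and of the columns. Assume that $\Phi_i(x,y)-f_i(\omega_i(x,y))$ converges in $L^2$ to a constant $c_i$, with $f_i\in\mathcal H$. Then*
$$E\big\|m^{-H/2}C\Phi_1\,C\Phi_2\cdots C\Phi_H\,r-\Psi(f_1\otimes\dots\otimes f_H)\big\|^2\to0 .$$

Proof: Let $B(x,y)=\Phi_i(x,y)-f_i(\omega_i(x,y))-c_i$, and let $u$ be a fixed vector with $Cu=u$. Then
$$m^{-1/2}C\Phi_iu-G_i(f_i)u=m^{-1/2}CBu-(I-C)G_i(f_i)u .$$
The last term has mean square norm $\|f_i\|_2^2\|u\|^2/m$. Since the columns are exchangeable and $u$ sums to zero,
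$$E\|m^{-1/2}Bu\|^2=\big(E[B(1,1)^2]-E[B(1,1)B(1,2)]\big)\|u\|^2=o(1)\,\|u\|^2 .$$
We now replace the factors one at a time, from right to left. The vector on which $C\Phi_i$ acts is centred and independent of stage $i$, and $G_i(f_i)$ multiplies the mean square norm of the previous discrepancy by $\|f_i\|_2^2$. □

Let $\alpha=(a-1)/\sigma$ and $Y=\Psi(\alpha^{\otimes H})$, so that $E\|Y\|^2=1$. Stochastic matrices satisfy $CP_i=CP_iC$. Proposition 2 with $\Phi_i=mP_i/\sigma$ therefore shows that
$$E\|(\sqrt m/\sigma)^HW-Y\|^2\to0 .$$
From now on we rescale outputs as $\hat Y=(\sqrt m/\sigma)^H\hat W$. The error of a learner has the same lower and upper limits as $E\|\hat Y-Y\|^2$.

### 3.3 Ordered products

Take $\eta>0$ and an integer $J$ with $J\eta\le t'$, and put $h=\sigma^2\eta$. For $1\le j\le J$, let
$$\zeta_j=\frac{z((j-1)\eta,j\eta)-\eta}{\sigma\eta},\qquad s_j=\zeta_j-\alpha .$$
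Given $a$, the $s_j$ are independent and centred. Thus $\alpha,s_1,\dots,s_J$ are orthogonal, with $\|\alpha\|_2=1$ and $\|s_j\|_2^2=1/h$. It follows that the projection of $\alpha$ on the span of $l$ of the $\zeta_j$ is $h/(1+hl)$ times their sum. Its squared norm is
$$\frac{hl}{1+hl}=\Pr(\lceil X_1/h\rceil\le l). \tag{4}$$

Fix $d\in\{0,1\}$. For $k\ge1$ and $j\le J$, let $\mathcal C^k_j$ be the span of the tensors $\zeta_{j_1}\otimes\dots\otimes\zeta_{j_k}$ with $j_1\le j$ and $j_i\ge j_{i+1}+d$ for all $i<k$. These are the products in which the stages are observed in backward order, strictly if $d=1$ and weakly if $d=0$. We set $\mathcal C^0_j=\mathbb R$ for $j\ge1-d$, and $\mathcal C_j^0=\{0\}$ otherwise. Let $w^k_j$ be the projection of $\alpha^{\otimes k}$ on $\mathcal C^k_j$, with $\alpha^{\otimes0}=1$.

**Proposition 3** *(waiting times add up)*
$$w^k_j=\sum_{u\le j-d}\frac{h}{1+h(j-u-d+1)}\Big(\sum_{l=u+d}^{j}\zeta_l\Big)\otimes\big(w^{k-1}_u-w^{k-1}_{u-1}\big), \tag{5}$$
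$$\|w^H_J\|_2^2=\Pr\Big(\sum_{i=1}^H\lceil X_i/h\rceil\le J+(1-d)(H-1)\Big). \tag{6}$$

Proof: The spaces $\mathcal C^{k-1}_u$ increase with $u$. Let $\mathcal D_u$ be the orthogonal complement of $\mathcal C^{k-1}_{u-1}$ in $\mathcal C^{k-1}_u$. It is zero unless $u+d\ge1$. Then
$$\mathcal C^k_j=\sum_{l=1}^j\zeta_l\otimes\mathcal C^{k-1}_{l-d}=\bigoplus_{u\le j-d}\mathrm{span}(\zeta_{u+d},\dots,\zeta_j)\otimes\mathcal D_u ,$$
and the last sum is orthogonal. Projecting $\alpha\otimes\alpha^{\otimes(k-1)}$ on each summand gives (5).

Let $q^k_j=\|w^k_j\|_2^2$. By (4),
$$q^k_j=\sum_u\Pr\big(u+\lceil X_k/h\rceil+d-1\le j\big)\,(q^{k-1}_u-q^{k-1}_{u-1}).$$
This is a convolution. By induction, $q^k_j$ is the probability that $1-d+\sum_{i\le k}(\lceil X_i/h\rceil+d-1)\le j$, which gives (6). □

## 4 THE PTD ALGORITHM

### 4.1 Pipelining the increments

The recursion (5) with $d=1$ can be run online. Choose $J$, let $\eta=t/J$, and let phase $j$ end with episode $\lfloor j\eta m^2\rfloor$.

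PTD keeps estimates $W^i_j$ and increments $\Delta^i_u$ on $S_i$, and sums $A^i_u$ on $S_{i-1}$, for $0\le j,u\le J$. All start at zero except $\Delta^H_0=r$. Consider a transition $x\to y$ of stage $i$ during phase $j$. If the visit count of $x$ lies in $I((j-1)\eta,j\eta)$, PTD performs
$$A^i_u(x)\leftarrow A^i_u(x)+\Delta^i_u(y),\qquad u=0,\dots,j-1. \tag{7}$$
At the end of phase $j$ it sets, for $i=1,\dots,H$,
$$W^{i-1}_j\leftarrow\sum_{u<j}\frac{C\,A^i_u}{m/\sigma^2+(j-u)\eta m},\qquad \Delta^{i-1}_j\leftarrow W^{i-1}_j-W^{i-1}_{j-1}. \tag{8}$$
The output is $W^0_J$.

Each increment of the next layer thus gets its own table. Up to the few discarded visits, this table is learned by TD(0) with stepsize $1/(N+m/\sigma^2)$, where $N$ counts the visits since the increment appeared. Estimating increments separately is the idea of recursive variance reduction [8]. Here every increment keeps being measured until the end of the run.

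**Proposition 4** *(PTD)*
*The error of PTD tends to $\Pr(\sum_i\lceil X_i/h\rceil>J)$, which is at most $R_{free}(t)+H\sigma^2t/J$. Theorem 1 (ii) follows.*

Proof: Write $Z_{i,l}=Z_i^{(l-1)\eta,\,l\eta}$. By (1), on $\mathcal E$ all the visits of rank in $I((l-1)\eta,l\eta)$ occur during phase $l$. At the end of phase $j$ we then have $A^i_u=\sum_{l=u+1}^jZ_{i,l}\Delta^i_u$.

Multiply the estimates and increments on $S_i$ by $(\sqrt m/\sigma)^{H-i}$. Then (8) becomes (5) with $d=1$, the operation $\zeta_l\otimes\cdot$ being replaced by the matrix $m^{-1/2}CZ_{i,l}/(\sigma\eta)$. We expand into finitely many products and apply Propositions 1 and 2 to each. This gives $E\|\hat Y-\Psi(w^H_J)\|^2\to0$.

By (2) the error tends to $1-\|w^H_J\|_2^2$, and (6) gives the stated limit. This limit is at most $\Pr(\sum_iX_i>\sigma^2t-Hh)$, and the density of $\sum_iX_i$ is at most 1.

Rule (7) costs $O(J)$ operations. Rule (8) is used $J$ times, and its total cost is $O(m)$. Finally, the limiting error is a polynomial in the $J$ coefficients $1/(\sigma^{-2}+l\eta)$, so we may replace them by nearby fixed rationals. Every stored number is then a rational with $O(\log m)$ bits. □

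### 4.2 Learners that store a model

**Proposition 5** *(model-based curves)*
*Theorem 1 (iii) holds.*

Proof: On $\mathcal E$, the matrices $Z_i^{0,t}$ can be read from the episodes. Certainty equivalence is $C\hat P_1\cdots C\hat P_Hr$ with $\hat P_i=Z_i^{0,t}/|I(0,t)|$. Proposition 2 applies with $\Phi_i=m\hat P_i/\sigma$ and $f=(z(0,t)-t)/(\sigma t)$. Since $(f,\alpha)=1$ and $\|f\|_2^2=1+1/(\sigma^2t)$, the error tends to $\|f^{\otimes H}-\alpha^{\otimes H}\|_2^2=R_{ce}(t)$.

Next, let $\varphi$ be a bounded function such that $\varphi(z(0,t))$ is centred and close in $L^2$ to $E[\alpha\mid z(0,t)]$. Apply $\varphi$ to each entry of $Z_i^{0,t}$ and use Proposition 2. The limiting error of this estimate is as close as we wish to $1-F(t)^H$.

Conversely, on $\mathcal E$ any output is a function of the seed and of the points in $(0,t']$. The conditional mean of $Y$ given these is $\Psi(E[\alpha\mid\Lambda]^{\otimes H})$. The number of points of $\Lambda$ is sufficient for $a$, so the lower limit of the error is at least $1-F(t')^H$.

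We let $t'\downarrow t$. The function $F$ is continuous, as one sees by truncating $\alpha$ and using $\Pr(z(0,t')\neq z(0,t))\le t'-t$. □

## 5 OPTIMALITY OF PTD

We now fix a sequence of learners with $M=o(m^2)$ bits. A learner whose error exceeds 1 can be replaced by the answer 0, so we may assume that $E\|\hat Y\|^2$ is bounded.

We call $T\in\mathcal H^{\otimes H}$ *invisible* if $E\langle\hat Y,\Psi(T)\rangle\to0$. By (2), the invisible tensors form a closed subspace. Our aim is to show that the part of $\alpha^{\otimes H}$ orthogonal to the ordered products is invisible.

### 5.1 Cutting the trajectory

**Proposition 6** *(cut)*
*Fix $\tau\in[0,t')$. There is a message $Q$ of $M'=o(m^2)$ bits, determined by the seed and the points of date at most $\tau$, with the following property. On $\mathcal E$, the output $\hat Y$ equals a function $\hat Y^\tau$ of the seed, of $Q$ and of the points in $(\tau,t']$. This function is bounded by a power of $m$, and $E\|\hat Y^\tau-\hat Y\|^2\to0$.*

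Proof: Let $k$ be the integer $\lfloor(\tau-\delta)m^2\rfloor$, clipped to $[0,n]$. Run the first $k$ episodes using only points of date at most $\tau$. On $\mathcal E$ these points suffice.

The message contains the memory of the learner. If $k<n$, it also contains, for each state, the ordered list of unused labels of date at most $\tau$. By (1), on $\mathcal E$ each list has length $D_\tau(x)-N_k(x)\le5m^{0.6}$. If a point is missing or a list is longer, $Q$ is a failure symbol. Hence $M'=M+O(m^{1.6}\log m)$.

The run is resumed from $Q$, using the lists and then the points in $(\tau,t']$. We let $\hat Y^\tau$ be its output, or 0 if a failure occurs or a point is missing. Neither happens on $\mathcal E$, and Proposition 1 (i) gives the last claim. □

### 5.2 What a small memory cannot see

A function of $\omega$ with zero conditional mean given $a$ is called *early* at $\tau$ if it depends only on $a$ and the dates up to $\tau$. It is called *late* at $\tau$ if it depends only on $a$ and the dates after $\tau$.

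The next proof uses the standard information bound for the index problem of one-way communication [10]. Case (b) is related to the hardness of counting distinct elements [7]. Case (c) is related to the cost of following a path whose edges arrive in the wrong order [2].

**Proposition 7** *(three invisible patterns)*
*Let $f_1,\dots,f_H\in\mathcal H$. The tensor $f_1\otimes\dots\otimes f_H$ is invisible if, for some $i$ and $\tau$, one of the following holds:*
*(a) $E[f_i\mid\Lambda]=0$;*
*(b) $f_i=\varphi\psi$, where $\varphi$ is early at $\tau$, $\psi$ is late at $\tau$, and both are bounded;*
*(c) $f_i=\varphi$ is early at $\tau$ and $f_{i+1}=\psi$ is late at $\tau$.*

Proof: In case (a), condition on the seed, on all the points in $(0,t']$, and on the weights of the stages other than $i$. This fixes $\hat Y^0$ and the other factors, and $G_i(f_i)$ has conditional mean zero.

In cases (b) and (c) we may assume by density that all the functions are bounded. An early or late function is approximated by truncating it and subtracting the conditional mean given $a$. We scale so that $|\varphi|,|\psi|\le1$.

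Let $i'=i$ in case (b) and $i'=i+1$ in case (c). We split the randomness up to date $t'$ into three parts:

- $\mathcal A$, the points of stage $i$ with date at most $\tau$;
- $\mathcal B$, the points of stage $i'$ with date after $\tau$;
- $\mathcal P$, everything else, including the seed and all the weights.

Given $\mathcal P$, the parts $\mathcal A$ and $\mathcal B$ are independent, and each is independent across the pairs $(x,y)$. The message $Q$ is a function of $(\mathcal P,\mathcal A)$, and $\hat Y^\tau$ is a function of $\mathcal G=(\mathcal P,Q,\mathcal B)$.

Let $\varphi_{xy}=\varphi(\omega_i(x,y))$ and
$$b(x,y)=E[\varphi_{xy}\mid\mathcal P,Q]=E[\varphi_{xy}\mid\mathcal G].$$
Given $\mathcal P$, the $\varphi_{xy}$ are independent and centred. Pinsker's inequality and the chain rule for mutual information [3] give
$$\sum_{x,y}E[b(x,y)^2]\le2\sum_{x,y}I(\varphi_{xy};Q\mid\mathcal P)\le2M'\ln2=o(m^2). \tag{9}$$

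Write $\Psi(f_1\otimes\dots\otimes f_H)=U\xi$, where
$$U=G_1(f_1)\cdots G_{i-1}(f_{i-1}),\qquad \xi=G_i(f_i)\cdots G_H(f_H)\,r,$$
and let $v=G_{i'+1}(f_{i'+1})\cdots G_H(f_H)\,r$. Both $U$ and $v$ are functions of $\mathcal P$. By (3), $E[v(y)^4]$ is bounded uniformly in $m$ and $y$.

In case (b),
$$E[\xi\mid\mathcal G](x)=m^{-1/2}\sum_yb(x,y)\,\psi(\omega_i(x,y))\,v(y).$$
Given $(\mathcal P,Q)$, the terms of this sum are independent and centred. Using $|b|\le1$, the Cauchy-Schwarz inequality and (9), we get
$$E\big\|E[\xi\mid\mathcal G]\big\|^2\le\frac1{m^2}\sum_{x,y}E[b(x,y)^2v(y)^2]\le\Big(\frac1{m^2}\sum_{x,y}E[b(x,y)^2]\Big)^{1/2}\Big(\frac1m\sum_yE[v(y)^4]\Big)^{1/2}\to0 .$$

In case (c), $E[\xi\mid\mathcal G]=m^{-1/2}\,b\,G_{i+1}(\psi)v$. Given $(\mathcal P,Q)$, the coordinates of $G_{i+1}(\psi)v$ are independent and centred, with variance at most $\|v\|^2$. The same bound holds with $\|v\|^2$ in place of $v(y)^2$.

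It remains to control $U$. An $m\times m$ matrix with independent centred entries bounded by $K$ has operator norm $O(K\sqrt m)$ with probability at least $1-2e^{-m}$ [19, Theorem 4.4.5]. Since $U$ and $\hat Y^\tau$ are always bounded by a power of $m$, it follows that $E\|U^T\hat Y^\tau\|^2$ is bounded. Therefore
$$E\langle\hat Y^\tau,U\xi\rangle=E\big\langle U^T\hat Y^\tau,\,E[\xi\mid\mathcal G]\big\rangle\to0 ,$$
and Proposition 6 lets us replace $\hat Y^\tau$ by $\hat Y$. □

Let $z=z(0,t')$, and let $\nu$ be the residual of the linear regression of $\alpha$ on $z$. Thus $\nu$ is orthogonal to $1$ and to $z$. The next result explains why $R_{free}$ depends on the law of $a$ only through $\sigma$.

**Proposition 8** *(only linear estimates count)*
*Every tensor $f_1\otimes\dots\otimes f_H$ in which some $f_i$ equals $\nu$ is invisible.*

Proof: By Proposition 7 it is enough to approximate $\nu$ in $L^2$ by sums of functions of the types (a) and (b).

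Divide $(0,t']$ into $K$ equal intervals, with counts $\mathbf z=(z_1,\dots,z_K)$. We work in the space of square integrable functions of $(a,\mathbf z)$. Let $\mathcal I$ be the closed span of the functions of types (a) and (b) in this space. Let $\mathcal S$ be the subspace of additive functions $c+\sum_jg_j(z_j)$. It is closed, because every value of $\mathbf z$ has positive probability.

We first show that $\mathcal I^\perp\subset\mathcal S$. Let $f\perp\mathcal I$. Given $\mathbf z$, the dates are independent of $a$, so $f-E[f\mid\mathbf z]$ is of type (a). Hence $f$ is a function of $\mathbf z$ alone.

Choose a compact interval $\Theta\subset(0,\infty)$ with $\Pr(a\in\Theta)>0$, and split $\mathbf z=(\mathbf z',\mathbf z'')$ after the $j$-th coordinate. For a value $\mathbf u$ of $\mathbf z'$, let
$$\varphi=\frac{1_{\mathbf z'=\mathbf u}}{\Pr(\mathbf z'=\mathbf u\mid a)}-\frac{1_{\mathbf z'=0}}{\Pr(\mathbf z'=0\mid a)}\quad\text{if } a\in\Theta,$$
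and $\varphi=0$ otherwise. Define $\psi$ in the same way from a value $\mathbf v$ of $\mathbf z''$. Then $\varphi\psi$ is of type (b), and
$$0=E[f\varphi\psi]=\Pr(a\in\Theta)\,\big(f(\mathbf u,\mathbf v)-f(\mathbf u,0)-f(0,\mathbf v)+f(0,0)\big).$$
This holds for all $j$, $\mathbf u$ and $\mathbf v$, so $f$ is additive.

Now let $f$ be the projection of $\nu$ on $\mathcal S$. Then $\nu-f\in\mathcal S^\perp\subset\mathcal I$, and it remains to show that $\|f\|_2\to0$ as $K\to\infty$.

Permuting the $z_j$ preserves the law of $(a,\mathbf z)$, the space $\mathcal S$ and the function $\nu$. Hence $f=c+\sum_jg(z_j)$ with $g(0)=0$. In particular $f=c+g(1)z$ outside the event $\Omega_K$ that some $z_j\ge2$.

The events $z=0$ and $z=1$ have positive probabilities that do not depend on $K$, and $\|f\|_2\le1$. So $c$ and $g(1)$ are bounded uniformly in $K$. Since $\nu$ is orthogonal to $1$ and $z$,
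$$\|f\|_2^2=E[\nu f]=E\big[\nu\,1_{\Omega_K}(f-c-g(1)z)\big]=O\big(\|\nu1_{\Omega_K}\|_2\big).$$
This tends to 0 because $\Pr(\Omega_K)\le t'^2E[a^2]/(2K)$. □

### 5.3 The lower bound

**Proposition 9** *(optimality)*
*Theorem 1 (i) holds.*

Proof: We use section 3.3 with $d=0$ and $\eta=t'/J$. Let $\mathcal L$ be the span of the $\zeta_j$, and $\mathcal K$ the span of $\mathcal L$ and $\alpha$. The projection of $\alpha$ on $\mathcal L$ is a multiple of $\sum_j\zeta_j$, hence of $z-t'$. So $\nu$ spans the orthogonal complement of $\mathcal L$ in $\mathcal K$.

Let $\mathcal N\subset\mathcal K^{\otimes H}$ be spanned by two families: the simple tensors with a factor $\nu$, and the tensors $s_{j_1}\otimes\dots\otimes s_{j_H}$ with $j_i<j_{i+1}$ for some $i$. The first family is invisible by Proposition 8. The second is invisible by Proposition 7 (c) with $\tau=j_i\eta$.

Let $T\in\mathcal K^{\otimes H}$ be orthogonal to $\mathcal N$. Because of the first family, $T$ lies in $\mathcal L^{\otimes H}$, so that
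$$T=\sum\kappa(j_1,\dots,j_H)\,\zeta_{j_1}\otimes\dots\otimes\zeta_{j_H}.$$
Since $(s_j,\zeta_l)=1_{j=l}/h$, the second family forces $\kappa$ to vanish unless $j_1\ge\dots\ge j_H$. Thus $T\in\mathcal C^H_J$.

Taking orthogonal complements in the finite-dimensional space $\mathcal K^{\otimes H}$, we find that $\alpha^{\otimes H}-w^H_J$ belongs to $\mathcal N$, and is therefore invisible. Consequently
$$E\|\hat Y-Y\|^2=1-2E\langle\hat Y,\Psi(w^H_J)\rangle+E\|\hat Y\|^2+o(1)\ \ge\ 1-\|w^H_J\|_2^2+o(1).$$
By (6), $1-\|w^H_J\|_2^2\ge\Pr(\sum_iX_i>\sigma^2t'+(H-1)h)$. We let $J\to\infty$, and then $t'\downarrow t$. □

## 6 COMPARISON OF THE LEARNING CURVES

For $0<\varepsilon<1$, let $t_{free}(\varepsilon)$, $t_{opt}(\varepsilon)$ and $t_{ce}(\varepsilon)$ be the first times at which the three curves reach $\varepsilon$. They count episodes in units of $m^2$. Throughout this section the limit $m\to\infty$ is taken first.

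**Proposition 10** *(sample sizes)*
*(i) For fixed $H$ and $\varepsilon\to0$,*
$$t_{free}(\varepsilon)-t_{ce}(\varepsilon)=(H-1)\,\sigma^{-2}\ln(1/\varepsilon)+O(1).$$
*(ii) For fixed $\varepsilon$ and $H\to\infty$,*
$$\sigma^2t_{free}(\varepsilon)\sim H\ln H,\qquad \sigma^2t_{ce}(\varepsilon)\sim H/\ln(1+\varepsilon).$$
*If $\sigma^2t=cH\ln H$ with $0<c<1$, then $R_{free}(t)\to1$ and $R_{ce}(t)\to0$.*

*(iii) Let $a$ be uniform on $\{0,2\}$, so that the chain is the forward random walk on a random layered graph of density 1/2. Then $R_{opt}(t)=1-\tanh^Ht$, and $t_{free}(\varepsilon)/t_{opt}(\varepsilon)\sim2H$ for fixed $\varepsilon$ and $H\to\infty$.*

Proof: (i) Let $\Sigma_H=X_1+\dots+X_H$ and $p_H(y)=\Pr(\Sigma_H>y)$. We claim that, as $y\to\infty$,
$$p_H(y)=\frac Hy+H(H-1)\frac{\ln y}{y^2}+O(y^{-2}). \tag{10}$$
This is clear for $H=1$. If it holds for $H$, then
$$E[\Sigma_H;\,\Sigma_H\le y/2]=H\ln y+O(1),\qquad E[\Sigma_H^2;\,\Sigma_H\le y/2]=O(y),$$
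and for $0\le x\le y/2$,
$$p_H(y-x)=\frac Hy+\frac{Hx+H(H-1)\ln y}{y^2}+O\Big(\frac1{y^2}+\frac{x^2+x\ln y}{y^3}\Big).$$
We insert these estimates, and their versions for $H=1$, in the identity
$$p_{H+1}(y)=E[p_H(y-X_1);\,X_1\le\tfrac y2]+E[p_1(y-\Sigma_H);\,\Sigma_H\le\tfrac y2]+p_1(\tfrac y2)\,p_H(\tfrac y2).$$
The coefficient of $y^{-2}\ln y$ is $H+H(H-1)+H=H(H+1)$, which proves (10).

Inverting gives $\sigma^2t_{free}=H/\varepsilon+(H-1)\ln(1/\varepsilon)+O(1)$, whereas $\sigma^2t_{ce}=H/\varepsilon+O(1)$.

(ii) Truncate each $X_i$ at $H\ln H$. This changes the sum with probability at most $1/\ln H$. The truncated sum has mean $(1+o(1))H\ln H$ and variance $O(H^2\ln H)$. Hence $\Sigma_H/(H\ln H)\to1$ in probability. The claims on $R_{ce}$ follow from its formula.

(iii) Here $\sigma=1$, and a positive count reveals that $a=2$. The mean conditional variance of $a$ is $2e^{-2t}/(1+e^{-2t})$, so $F(t)=\tanh t$. It follows that $t_{opt}(\varepsilon)=\frac12\ln H+O(1)$, and we conclude with (ii). □

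Part (i) agrees with the asymptotic efficiency of averaging, since $R_{free}/R_{ce}\to1$ as $t\to\infty$. For $H\ge2$ it also shows that the number of wasted episodes, the *deficiency* of Hodges and Lehmann [6], cannot remain bounded, and it gives the exact logarithmic rate.

The gap also affects decisions. Group the states of $S_0$ into fixed pairs, and ask the learner to choose one state in each pair. Let $\chi$ be $1$ on the chosen states and $-1$ on the others. The gain over a random choice is $\langle\chi,W\rangle$. Let $\rho$ be its expectation, divided by the expected gain of the best choice $\chi^*$.

**Proposition 11** *(decisions)*
*As $m\to\infty$, every model-free learner satisfies $\limsup\rho\le\sqrt{\pi(1-R_{free}(t))}$. The greedy choice for the certainty equivalence estimate satisfies $\liminf\rho\ge1-2\sqrt{\pi R_{ce}(t)}$.*

Proof: We may replace $W$ by $Y$. Let $y_{H+1}=r$ and $y_i=G_i(\alpha)y_{i+1}$. Given $y_{i+1}$, the coordinates of $y_i$ are i.i.d. with variance $\|y_{i+1}\|^2$. By (3) and Chebyshev's inequality, their fourth moments are bounded and $\|y_i\|\to1$ in probability.

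Lyapunov's theorem, applied given $y_2$, shows that $Y(x)-Y(x')$ is asymptotically normal with variance 2 for $x\ne x'$. Its second moment is bounded, so $E\langle\chi^*,Y\rangle\to1/\sqrt\pi$.

Suppose a model-free learner has $E\langle\chi,Y\rangle=g$. The estimate $g\chi$ satisfies $E\|g\chi-Y\|^2=1-g^2$, so Theorem 1 (i) gives the first bound. For a choice that is greedy for $\hat Y$, we have $\langle\chi^*-\chi,Y\rangle\le\langle\chi^*-\chi,Y-\hat Y\rangle\le2\|Y-\hat Y\|$, which gives the second. □

Take $\sigma^2t=cH\ln H$ with $0<c<1$ and $H$ large. Certainty equivalence then collects almost all of the available gain, and every model-free learner collects almost none.

## 7 CONCLUSION

We have determined the optimal learning curve of model-free policy evaluation on large random layered chains. On these chains the two questions of [5], about the choice of λ and about updating many states at once, have a common answer. No trace, stepsize or gain matrix that fits in $o(n_S^2)$ bits improves on $R_{free}$. This curve is approached by an algorithm whose transitions update only the entries of the current state. The remaining distance to the model-based curves is due to memory alone.

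These are average-case results, in which $m$ tends to infinity before $H$ or $t$ does, and we give no rate of convergence in $m$. They concern relative accuracy on value differences of order $m^{-H/2}$, so they do not conflict with worst-case guarantees at a fixed absolute accuracy. We have not treated sparse chains, chains without layers, or a horizon that grows with $m$. The optimal curve for a memory of $\theta m^2$ bits, with $\theta>0$ fixed, is also open.
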